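# Learning Effectiveness without Learning the Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyman (2008) determined the asymptotic value of a repeated zero-sum game in which an oblivious automaton with $k$ states faces an automaton with about $2^{\theta k}$ states. We give a short, self-contained proof of his theorem.

The larger automaton compresses its opponent's actions in blocks of constant length, keeps the codewords in a queue, and plays them back. After each mismatch it waits one stage. The playback delay can never pass a period of the opponent's play, and this one fact bounds both the memory and the learning time. No procedure for finding the length of the cycle, or a divisor of it, is needed. The automaton is deterministic, and it works in the $L$-stage game when $L/k\to\infty$, where Neyman assumes $L/(k\log k)\to\infty$.

## 1 Introduction

A forecaster who is told that a stream of data repeats itself, but who has no room to store a whole cycle, seems to face two tasks. She must find the length of the cycle, and she must decide what to remember of its content. The present paper shows that the first task can be skipped.

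Let $G=\langle I,J,g\rangle$ be a finite two-person zero-sum game. In the repeated game $G[k,n]$, player 1 (the maximizer) chooses an oblivious automaton with $k$ states, and player 2 chooses an automaton with $n$ states. Ben-Porath [1] shows that a memory that is subexponential in $k$ gives player 2 no asymptotic advantage. Neyman [4] treats the exponential range: if $\frac{\log n}{k}\to\theta$, then the value converges to an explicit quantity $v(\theta)$ of rate-distortion type. He also shows that player 2 has an approximately optimal pure strategy, that this strategy exploits suboptimal action frequencies of player 1, and that the value of the $L$-stage game has the same limit if $L/(k\log k)\to\infty$.

The lower bound in [4] is a short entropy computation, which we reproduce. The difficulty lies in the upper bound, for which [4] proves a covering lemma by the method of types and builds two automata. One searches through all cycle lengths and codewords. The other, for the finitely repeated game, finds the cycle length by a randomized test and then runs many codeword searches in tandem. Peretz [5] finds a large divisor of the cycle length deterministically, in linear time and sublinear space, and discusses applications to repeated games. He also proves a quadratic time-space lower bound for finding the exact length deterministically.

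Our proof uses one automaton for all four assertions. It contains no cycle-length procedure, no search among codewords during play, and no counting of types. The starting point is a rule of Smith [7, Algorithm 2], a variant of tortoise-and-hare cycle detection: predict that the input repeats with delay $d$, and increase $d$ by one after each error. Smith's machine has a second reading head, so it can reread the past at no cost. We replace that head with a queue of compressed blocks. The delay never passes a period, so the queue never represents more than one cycle, and there are at most $k$ errors, each of bounded cost.

The compression is Shannon's random coding [6], in the familiar variable-length form in which one stores the position of the first acceptable codeword (see, e.g., [3]). We prove the version that we use. Blocks of bounded length also appear in [4, Section 4.7].

The proof gives a pure strategy and a linear learning duration in the finitely repeated game. Both points are raised as questions in [4]. In view of [5], of which we have consulted only the abstract, we claim no priority for these strengthenings. The contribution is the proof.

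## 2 Preliminaries

We assume without loss of generality that $0\le g\le1$. Logarithms are to base 2.

An *automaton* of player 2 consists of a finite set $M$ of states, an initial state $m_1$, an action function $\alpha:M\to J$, and a transition function $\beta:M\times I\to M$. At stage $t$ it plays $j_t=\alpha(m_t)$, observes the action $i_t$ of player 1, and moves to $m_{t+1}=\beta(m_t,i_t)$. An automaton of player 1 is defined in the same way, and is *oblivious* if its transitions ignore the actions of player 2. Let $\mathcal A(n)$ be the set of automata of player 2 with at most $n$ states, and $\mathcal A^o(k)$ the set of oblivious automata of player 1 with at most $k$ states.

Write $g_L(\sigma,\tau)=\frac1L\sum_{t=1}^L g(i_t,j_t)$ and $g(\sigma,\tau)=\lim_L g_L(\sigma,\tau)$. The games on $\mathcal A^o(k)\times\mathcal A(n)$ with these payoffs are $G^L[k,n]$ and $G[k,n]$. They have finitely many strategies, and $\operatorname{Val}$ denotes the value in mixed strategies.

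By stage $k$, an automaton $\sigma\in\mathcal A^o(k)$ has entered a loop of length at most $k$. Taking a suitable multiple of this length, we get an integer $r$ with
$$k/2<r\le k\qquad\text{and}\qquad i_{t+r}=i_t\ \text{ for all }t\ge k .$$
A *cycle* is a set of $r$ consecutive stages, none of them earlier than stage $k$. The actions of player 1 have the same empirical distribution $p(\sigma)$ in all cycles. Note that

$$\text{every interval of stages is a disjoint union of cycles and at most $2k$ other stages.}\tag{1}$$

For $Q\in\Delta(I\times J)$ with marginals $Q_I$ and $Q_J$, the mutual information is
$$\mathcal I(Q)=H(Q_I)+H(Q_J)-H(Q)=\sum_i Q_I(i)\,D\big(Q(\cdot\mid i)\,\|\,Q_J\big),$$
where $H$ is entropy, $D$ is relative entropy, and $Q(\cdot\mid i):=Q_J$ if $Q_I(i)=0$. Define
$$v(p,\theta)=\min\{E_Q\,g:\ Q_I=p,\ \mathcal I(Q)\le\theta\},\qquad v(\theta)=\max_{p\in\Delta(I)}v(p,\theta).$$
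Both functions are nonincreasing in $\theta$. Also $v(p,0)=\min_j\sum_i p(i)g(i,j)$, so $v(0)$ is the value of $G$.

Besides the basic properties of entropy, we use three textbook facts [2].

- $\mathcal I$ is convex on the distributions with a given $I$-marginal, and on those with a given $J$-marginal.
- $\|Q-Q_I\otimes Q_J\|_1^2\le 2\ln2\cdot\mathcal I(Q)$ (Pinsker's inequality).
- Merging outcomes does not increase relative entropy. Applied to an event $Y$ and its complement, this gives
$$D(P\|R)\ \ge\ P(Y)\log\frac1{R(Y)}-1.\tag{2}$$

## 3 The results

The first proposition is Neyman's lower bound.

**Proposition 1.** *For all $k,n,L$, both $\operatorname{Val}G^L[k,n]$ and $\operatorname{Val}G[k,n]$ are at least $v(\frac{\log n}{k})$.*

The second gives the upper bound for all durations at once.

**Proposition 2.** *Let $\theta>0$ and $0<\delta<1/4$. There is a constant $C$ such that for every sufficiently large $k$, player 2 has an automaton $\tau$ with at most $2^{(1-\delta)\theta k}$ states that satisfies*
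$$g_L(\sigma,\tau)\le v(p(\sigma),\theta)+6\delta+\frac{Ck}{L}\qquad\text{for all }\sigma\in\mathcal A^o(k)\text{ and }L\ge1 .$$
*The constant $C$ and the threshold for $k$ depend only on $\theta,\delta,|I|,|J|$.*

We now state the main theorem.

**Theorem 1.** *Let $\frac{\log n_k}{k}\to\theta\ge0$ and $L_k/k\to\infty$. In parts (b) and (c), if $\theta=0$, assume also that $n_k/k\to\infty$. Then:*

*(a) $\operatorname{Val}G[k,n_k]\to v(\theta)$.*

*(b) $\min_{\tau\in\mathcal A(n_k)}\max_{\sigma\in\mathcal A^o(k)}g(\sigma,\tau)\to v(\theta)$.*

*(c) There are $\tau_k\in\mathcal A(n_k)$ and $\varepsilon_k\to0$ such that $g(\sigma,\tau_k)\le v(p(\sigma),\theta)+\varepsilon_k$ for all $\sigma\in\mathcal A^o(k)$.*

*(d) $\operatorname{Val}G^{L_k}[k,n_k]\to v(\theta)$. If $\theta>0$, then also $\min_{\tau\in\mathcal A(n_k)}\max_{\sigma\in\mathcal A^o(k)}g_{L_k}(\sigma,\tau)\to v(\theta)$.*

Parts (a)–(d) correspond to assertions (7)–(10) of [4, Theorem 1], and (d) is stronger than (10).

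The proviso at $\theta=0$ is absent from the statement in [4], whose proof assumes $\theta>0$. Without some such proviso, (b) and (c) are false. Consider matching pennies, where $I=J=\{0,1\}$ and $g(i,j)=1_{i\ne j}$, and let $n_k\le k$. Given $\tau\in\mathcal A(n_k)$, take the oblivious automaton with the same states and initial state, action $1-\alpha(m)$, and transition $m\mapsto\beta(m,1-\alpha(m))$. It earns 1 at every stage, while $v(0)=1/2$.

The proofs use two lemmas. The first supplies the continuity that we need.

**Lemma 1.** *Let $p,p'\in\Delta(I)$ and $0<\delta<1$. If $p'\ge(1-\delta)p$ coordinatewise, then $v(p',(1-\delta)\theta)\le v(p,\theta)+\delta$. The functions $v(p,\cdot)$ and $v(\cdot)$ are continuous on $[0,\infty)$.*

The second supplies the code. Given $Q\in\Delta(I\times J)$, assign to each action $i\in I$ a payoff and a memory cost:
$$a(i)=\sum_jQ(j\mid i)\,g(i,j)\in[0,1],\qquad c(i)=D\big(Q(\cdot\mid i)\,\|\,Q_J\big)\in[0,\infty).$$
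In inner-product notation, $Q_I\cdot a=E_Q\,g$ and $Q_I\cdot c=\mathcal I(Q)$. For words $x\in I^b$ and $y\in J^b$, let $a(x)$, $c(x)$ and $g(x,y)$ denote the sums over the $b$ coordinates.

**Lemma 2.** *For $0<\delta<1$ and $\eta>0$ there is $b=b(\delta,\eta,|I|,|J|)$ with the following property. For every $Q$ there are a map $\varphi:I^b\to J^b$ and binary names for the words in its range, none a prefix of another, such that for every $x\in I^b$,*
$$g(x,\varphi(x))\le a(x)+\delta b,$$
*and the name of $\varphi(x)$ has at most $\frac{c(x)}{1-\delta}+\eta b$ bits.*

## 4 Proofs

### 4.1 Proof of Lemma 1

Write $p'=(1-\delta)p+\delta p''$ with $p''\in\Delta(I)$. Let $Q$ attain $v(p,\theta)$, and put
$$Q'=(1-\delta)Q+\delta\,(p''\otimes Q_J).$$
The two components have the same $J$-marginal, so $\mathcal I(Q')\le(1-\delta)\theta$ by convexity. Also $Q'_I=p'$ and $E_{Q'}g\le E_Q\,g+\delta$. This proves the inequality.

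Taking $p'=p$ and using monotonicity, we get continuity at every $\theta>0$. Pinsker's inequality gives $v(p,\theta)\ge v(p,0)-\sqrt\theta$, and hence continuity at 0. Both estimates are uniform in $p$, so they hold for $v(\cdot)$ as well. $\square$

### 4.2 Proof of Lemma 2

Let $b\ge\delta^{-3}$. On $J^b$ consider the distributions $R=Q_J^{\otimes b}$ and $P_x=\bigotimes_{t=1}^b Q(\cdot\mid x_t)$. Then $D(P_x\|R)=c(x)$. Put
$$Y_x=\{y\in J^b:\ g(x,y)\le a(x)+\delta b\}.$$
Under $P_x$, the sum $g(x,y)$ has mean $a(x)$ and variance at most $b$. By Chebyshev's inequality, $P_x(Y_x)\ge1-\delta$. Therefore, by (2),
$$\log\frac1{R(Y_x)}\le\frac{c(x)+1}{1-\delta}.$$

Draw an infinite list of independent words with distribution $R$, and let $N_x=\lceil b|I|/R(Y_x)\rceil$. The probability that the first $N_x$ words all miss $Y_x$ is at most $e^{-b|I|}<|I|^{-b}$. Hence there is a list that, for every $x\in I^b$, meets $Y_x$ within its first $N_x$ entries. Fix such a list and delete repetitions, leaving at most $|J|^b$ entries. Let $\varphi(x)$ be the first entry that lies in $Y_x$.

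The name of an entry is its position in binary, preceded by the number of digits of that position, written in a field of fixed width $O(\log b)$. No name is a prefix of another. The name of $\varphi(x)$ has at most
$$\log N_x+O(\log b)\le\frac{c(x)}{1-\delta}+O(\log b)$$
bits, where the implied constants depend only on $\delta,|I|,|J|$. For large $b$, the last term is at most $\eta b$. $\square$

### 4.3 Proof of Proposition 1

This is the argument of [4]. Fix $p\in\Delta(I)$. Player 1 draws $i_1,\dots,i_k$ independently from $p$ and repeats them periodically. This strategy is a mixture of elements of $\mathcal A^o(k)$.

Fix $\tau\in\mathcal A(n)$, and let $Q_t$ be the distribution of $(i_t,j_t)$. For any $d\ge0$, the actions $i_{d+1},\dots,i_{d+k}$ are independent with distribution $p$. For $t>d$, the action $j_t$ is a function of $m_{d+1},i_{d+1},\dots,i_{t-1}$. By the chain rule,
$$\sum_{t=d+1}^{d+k}H(i_t\mid j_t)\ \ge\ H(i_{d+1},\dots,i_{d+k}\mid m_{d+1})\ \ge\ kH(p)-\log n .$$
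Equivalently, $\sum_{t=d+1}^{d+k}\mathcal I(Q_t)\le\log n$. The average of these $Q_t$ has $I$-marginal $p$ and, by convexity, mutual information at most $\frac{\log n}k$. So the expected average payoff in any $k$ consecutive stages is at least $v(p,\frac{\log n}k)$.

Split the first $L$ stages into an initial interval of fewer than $k$ stages, followed by intervals of length $k$. In the initial interval $i_t$ is independent of $j_t$, so each expected payoff there is at least $v(p,0)\ge v(p,\frac{\log n}k)$. Thus the expectation of $g_L$ is at least $v(p,\frac{\log n}k)$ for every $L$, and so is the expectation of its limit. Now maximize over $p$. $\square$

### 4.4 Proof of Proposition 2

Take $b$ from Lemma 2 with $\eta=\delta\theta/2$. Let $k\ge2b$ and $T=\lceil2k/\delta\rceil$. To *wait* means to play some fixed action.

**The automaton.** In the first $T$ stages the automaton waits and counts the actions of player 1. Let $\hat p$ be their empirical distribution. For each possible $\hat p$, fix in advance a distribution $Q$ that attains $v(\hat p,(1-4\delta)\theta)$, together with the corresponding $a$, $c$, $\varphi$ and names from Lemma 2.

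Divide the stages after $T$ into consecutive blocks $B_1,B_2,\dots$ of length $b$, and let $x^s\in I^b$ be the play of player 1 in $B_s$. The automaton keeps a first-in, first-out queue and runs two routines side by side.

- *Recording.* At the end of $B_s$, append the name of $\varphi(x^s)$ to the queue.
- *Playing.* Wait during $B_1$, and then play in successive rounds. In a round, remove the first name from the queue and play the word $y$ that it names during the next $b$ stages. Let $z$ be the play of player 1 in these stages. If $\varphi(z)=y$, the round *succeeds*. Otherwise it *fails*, and the automaton waits one stage before the next round.

If both routines are due to act on the queue at the same moment, recording goes first.

**The delay.** Fix $\sigma\in\mathcal A^o(k)$, let $p=p(\sigma)$, and let $r$ be as in Section 2. Round $s$ occupies the stages $B_s+d_s$, where the delay $d_s$ is $b$ plus the number of earlier failures. Since $d_s\ge b$, the name of $\varphi(x^s)$ has been recorded when round $s$ begins, and $\varphi(x^s)$ is the word played in that round.

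The delay starts at $b\le r$ and grows by one at each failure. If $d_s=r$, then $z=x^s$, and round $s$ succeeds. Therefore
$$d_s\le r\ \text{ for all }s,\qquad\text{and at most $k$ rounds fail.}\tag{3}$$

**The payoff.** By (1), $T\hat p\ge(T-2k)p$, so $\hat p\ge(1-\delta)p$. Lemma 1, with $4\delta$ in place of $\delta$, gives $\hat p\cdot a=v(\hat p,(1-4\delta)\theta)\le v(p,\theta)+4\delta$. Hence
$$p\cdot a\le\hat p\cdot a+\delta\le v(p,\theta)+5\delta,\qquad p\cdot c\le\frac{\hat p\cdot c}{1-\delta}\le\frac{(1-4\delta)\theta}{1-\delta}.\tag{4}$$

The total payoff in a successful round is $g(z,\varphi(z))\le a(z)+\delta b$. By (3), all but at most $T+2b+k(b+1)$ of the first $L$ stages lie in successful rounds that are completed by stage $L$. Also $a\ge0$, and $\sum_{t\le L}a(i_t)\le L\,(p\cdot a)+2k$ by (1). Thus
$$L\,g_L(\sigma,\tau)\le L\,(p\cdot a+\delta)+2k+T+2b+k(b+1).$$
By (4), this is the required bound, with $C=2/\delta+b+5$.

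**The number of states.** The name of $\varphi(x^s)$ enters the queue when $B_s$ ends, and leaves when $B_s+d_s$ begins. By (3), all blocks whose names are in the queue lie within the last $r$ stages, which form a cycle. There are at most $k/b$ such blocks. As $c\ge0$, their costs $c(x^s)$ sum to at most $k\,(p\cdot c)$. By Lemma 2 and (4), the queue is a binary string of length at most
$$\frac{(1-4\delta)\theta k}{(1-\delta)^2}+\eta k\ \le\ (1-2\delta)\theta k+\eta k\ =\ \big(1-\tfrac32\delta\big)\theta k=:K .$$
No separators are needed, since no name is a prefix of another.

A state of the automaton consists of three items:

- the action counts from the first $T$ stages, which also serve as a clock during those stages (at most $(T+1)^{|I|}$ possibilities);
- a binary string of length at most $K$ (at most $2^{K+1}$ possibilities);
- the last $b$ actions of player 1, the position in the current block, and either a waiting flag or the word being played and the position in it (a number of possibilities that is independent of $k$).

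These data determine the current action and, together with the action of player 1, the next state. Any transition that is undefined or would overflow the queue never occurs against $\mathcal A^o(k)$, and is set arbitrarily. The number of states is $O(k^{|I|})\,2^K$, which is at most $2^{(1-\delta)\theta k}$ for large $k$. $\square$

### 4.5 Proof of Theorem 1

By Proposition 1 and the continuity of $v$, the values in (a) and (d) have lower limit at least $v(\theta)$. A minmax over pure strategies is at least the value. So only the upper bounds remain.

**The case $\theta>0$.** For each $0<\delta<1/4$ and all large $k$, the automaton of Proposition 2 belongs to $\mathcal A(n_k)$. Letting $L\to\infty$ in that proposition, and noting that $\delta$ is arbitrary, we get
$$\limsup_{k\to\infty}\ \min_{\tau\in\mathcal A(n_k)}\ \max_{\sigma\in\mathcal A^o(k)}\big[g(\sigma,\tau)-v(p(\sigma),\theta)\big]\le0 .$$
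This is (c). Since $k/L_k\to0$, the same inequality holds with $g_{L_k}$ in place of $g$. As $v(p(\sigma),\theta)\le v(\theta)$, parts (a), (b) and (d) follow.

**The case $\theta=0$.** Player 2 can draw one action from an optimal mixed action of $G$ and play it forever. This mixture of one-state automata proves (a) and (d).

For (c), fix a positive integer $N$ and put $h=\lceil Ng\rceil$. The automaton goes through the pairs $(u,j)\in\{0,\dots,N\}\times J$ in order of nondecreasing $u$. At the pair $(u,j)$ it plays $j$ and updates a counter, which starts at 0, by
$$w\leftarrow\max\{0,\ w+h(i_t,j)-u\}.$$
It moves to the next pair when $w$ exceeds $2Nk$. This takes $(N+1)|J|(2Nk+1)$ states, which is at most $n_k$ for large $k$.

The counter always equals the sum of $h(i_t,j)-u$ over some interval of stages. By (1), a pair with $u\ge p(\sigma)\cdot h(\cdot,j)$ is therefore never abandoned. So the automaton settles on a pair with $u\le Nv(p(\sigma),0)+2$. From then on the partial sums of $h(i_t,j)-u$ are at most $2Nk$, and hence
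$$g(\sigma,\tau)\le u/N\le v(p(\sigma),0)+2/N .$$
As $N$ is arbitrary, (c) follows, and (c) implies (b). $\square$

### 4.6 The learning duration

The condition $L_k/k\to\infty$ in (d) cannot be replaced by $L_k=\ell k$ for any fixed positive integer $\ell$. Take matching pennies and $0<\theta<1$. Then $v(\theta)>0$, because matching a uniform bit exactly requires mutual information 1.

Let $p$ attain $v(\theta)$. Mix the diagonal distribution with marginal $p$ and a product distribution that attains $v(p,0)$, with weights $\theta$ and $1-\theta$. By convexity, this shows that $v(\theta)\le(1-\theta)v(p,0)$, so $v(p,0)>v(\theta)$. The strategy of Section 4.3 earns at least $v(p,0)$ in expectation in each of the first $k$ stages. Therefore
$$\liminf_{k\to\infty}\operatorname{Val}G^{\ell k}[k,n_k]\ \ge\ \tfrac1\ell\,v(p,0)+\big(1-\tfrac1\ell\big)v(\theta)\ >\ v(\theta).$$

## References

[1] Ben-Porath, E. (1993). Repeated games with finite automata, *Journal of Economic Theory*, **59**, 17–32.

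[2] Cover, T. M., and J. A. Thomas (1991). *Elements of Information Theory.* Wiley, New York.

[3] Kontoyiannis, I. (2000). Pointwise redundancy in lossy data compression and universal lossy data compression, *IEEE Transactions on Information Theory*, **46**, 136–152.

[4] Neyman, A. (2008). Learning effectiveness and memory size, DP 476, Center for the Study of Rationality, Hebrew University.

[5] Peretz, R. (2013). Learning cycle length through finite automata, *Mathematics of Operations Research*, **38**, 526–534.

[6] Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion, *IRE National Convention Record*, Part 4, 142–163.

[7] Smith, T. (2016). Prediction of infinite words with automata, *Proceedings of CSR 2016*. Full version: arXiv:1603.02597.
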